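# Never Forget a Loss: Nonmonotone Stochastic Line Search Selects Flat Solutions in Over-Parameterized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonmonotone stochastic line searches have been observed to generalize better than monotone ones, but their theory only recovers the monotone rates. We prove that the two kinds of method converge to different solutions. We study single-sample SGD near the zero-loss manifold of a smooth least-squares model, with a Zhang–Hager line search and a Polyak initial step slightly beyond the stability threshold. If the search is monotone, or forgets past losses at any geometric rate, the iterates stop next to their starting point. If it averages all past losses, the loss tends to zero but is not summable. The iterates then travel along the manifold and decrease the geometric mean of the per-sample sharpness. They end at approximate critical points of this quantity, and at exact ones if the overshoot is annealed. The proof needs no injected noise, vanishing step size or spectral gap. For matrix sensing with orthogonal, non-commuting measurement matrices, the method finds the interpolator of minimum nuclear norm. This gives a provable generalization gap between monotone and nonmonotone line searches.

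## 1 Introduction

An over-parameterized model fits its training set in many ways, and the optimizer decides which fit is returned. Stochastic line searches [Vaswani et al., 2019] are usually judged only by how fast they reduce the training loss. Galli et al. [2023] introduced PoNoS, which combines a stochastic Polyak step [Loizou et al., 2021] with the nonmonotone condition of Zhang and Hager [2004]. They reported higher test accuracy than with monotone searches. They also suggested a link with the edge of stability [Cohen et al., 2021] and left its rigorous study open.

Their theorems do not address either observation. The Zhang–Hager condition compares the new loss with an average of past losses, discounted by a factor $\xi\in[0,1]$. The theorems keep $\xi$ below a threshold smaller than one, while the experiments use $\xi=1$.

We show that $\xi=1$ is a different regime. Let $L_i$ be the sharpness of the loss of sample $i$, and let $S$ be the average of $\log L_i$ over the training set. Our contributions are the following.

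- With a monotone search, or with any $\xi<1$, the method converges linearly and barely moves along the set of solutions (Theorem 1).
- With $\xi=1$, it stays at the edge of stability and descends $S$ until it reaches the critical set (Theorem 2). This is our main result. It holds for general smooth models and needs a Polyak constant close to its critical value $1/4$.
- For smaller Polyak constants, including the default of PoNoS, every regular limit satisfies a weaker flatness condition (Theorem 3).
- In matrix sensing with orthogonal measurement matrices, the selected solution is a global minimizer of the nuclear norm (Theorem 4).

Both parts of the method are needed. The Polyak step overshoots, so alone it moves away from the solutions. The line search removes just enough of the overshoot for the loss to converge.

## 2 Related Works

The closest study is that of Galli et al. [2026], who analyze nonmonotone line searches for full-batch Gradient Descent (GD). They prove lower bounds on the step size and convergence of the gradient to zero, and they observe numerically that the sharpness decreases. To our knowledge, no earlier theorem identifies a sharpness measure that a stochastic line search decreases.

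Sharpness reduction has been proved for other algorithms. SGD with label noise decreases the trace of the Hessian in the limit of small step sizes [Blanc et al., 2020; Li, Wang and Arora, 2022]. Arora et al. [2022] show that normalized GD follows the gradient flow of the logarithm of the top Hessian eigenvalue. They use a vanishing learning rate, an eigengap and small injected perturbations. MacDonald and Vidal [2026] study large constant steps near flat minima. Caporali et al. [2026] bias GD toward flatter minima with critically damped Polyak steps, and the idea of using a Polyak step for this purpose appears there. Our results concern sampled gradients and a different regularizer. They hold over an infinite horizon, with steps that stay of order $1/L_i$.

For diagonal linear networks, Pesme et al. [2021] and Even et al. [2023] found that the implicit bias of SGD grows with the loss accumulated during training. We rely on the same principle and show that the line search makes this sum infinite.

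Gunasekar et al. [2017] conjectured that gradient flow from a small initialization minimizes the nuclear norm. They proved this for commuting measurements, and Li et al. [2021] refuted it in general. Ding et al. [2024] show that flat minima recover low-rank matrices, which is a statement about the landscape. Theorem 4 is about the iterates of an unregularized method.

Several of our tools are known. Following a projection of the iterates onto the zero-loss manifold comes from Li, Wang and Arora [2022]. Steinerberger [2021] studied random reflections for linear systems. Correctors obtained from a Poisson equation and the use of Sard's theorem are standard in stochastic approximation [Benveniste et al., 1990; Benaïm, 1999].

## 3 Methods

We minimize $f=\frac1M\sum_{i=1}^M f_i$, where $f_i=\frac12 r_i^2$ and the residuals $r_i:\mathbb R^n\to\mathbb R$ are $C^\infty$. SGD takes the step $w_{k+1}=w_k-\eta_k\nabla f_{i_k}(w_k)$ with independent, uniform indices $i_k$.

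Let $\mathcal M$ be the set of points where all $r_i$ vanish and the gradients $\nabla r_i$ are linearly independent. Independence means that the tangent kernel is positive definite, which is the condition behind the local PL inequality of Liu et al. [2022]. The set $\mathcal M$ is a smooth manifold, and we write $\operatorname{grad}$ for the gradient along it. We denote by $z_k$ the point of $\mathcal M$ nearest to $w_k$. Define
$$
L_i(w)=\|\nabla r_i(w)\|^2,\qquad S(w)=\frac1M\sum_{i=1}^M\log L_i(w).
$$
On $\mathcal M$, $L_i$ is the only nonzero eigenvalue of $\nabla^2f_i$. Hence $e^S$ is the geometric mean of the per-sample sharpness, while $\operatorname{tr}\nabla^2 f$ is its arithmetic mean.

Fix $c,\delta\in(0,1)$. The line search returns the first $\eta_k$ among $\eta_{k,0},\delta\eta_{k,0},\delta^2\eta_{k,0},\dots$ such that
$$
\begin{gathered}
f_{i_k}(w_k-\eta_k\nabla f_{i_k}(w_k))\le C_k-c\,\eta_k\|\nabla f_{i_k}(w_k)\|^2,\\
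C_k=\max\{\tilde C_k,f_{i_k}(w_k)\},\qquad
\tilde C_k=\frac{\xi Q_k\tilde C_{k-1}+f_{i_k}(w_k)}{Q_{k+1}},\qquad Q_{k+1}=\xi Q_k+1,
\end{gathered}\tag{1}
$$
where $Q_0=\tilde C_{-1}=0$. The choice $\xi=0$ gives the monotone Armijo search. For $\xi=1$, $\tilde C_k$ is the mean of all sampled losses.

The initial step is the Polyak step
$$
\eta_{k,0}=\frac{f_{i_k}(w_k)}{c_p\|\nabla f_{i_k}(w_k)\|^2}=\frac{2+\varepsilon_k}{L_{i_k}(w_k)},\qquad c_p=\frac1{4+2\varepsilon_k}.\tag{2}
$$
If the sampled gradient vanishes, no step and no backtrack are made. The number $\varepsilon_k>0$ is the *overshoot* beyond the stability threshold $2/L_{i_k}$. We consider a **constant** overshoot $\varepsilon_k=\varepsilon$ and an **annealed** overshoot $\varepsilon_k=\varepsilon/\log(k+e)$.

With constant overshoot, this is PoNoS without its step-size cap and its resetting device. There is one further difference. Galli et al. [2023] describe $\tilde C_k$ as the average in (1), but their displayed recursion has $C_{k-1}$ in place of $\tilde C_{k-1}$. Theorems 1, 2 and 4 use (1). Theorem 3 covers both recursions and also resetting.

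## 4 Convergence and Selection of Solutions

All proofs are in Appendix B. We first show that searches with short memory make no selection.

**Theorem 1.** *Let $\bar z\in\mathcal M$. Consider either*

*(a) the monotone search with arbitrary initial steps in a fixed interval $[\bar\eta^{\min},\eta^{\max}]\subset(0,\infty)$, or*

*(b) the method (1)–(2) with any $\xi<1$ and with $\varepsilon$ below a threshold that does not depend on $\xi$.*

*There is a constant $K$ with the following property. For every $p\in(0,1)$ and every $w_0$ close enough to $\bar z$, with probability at least $1-p$ the iterates converge linearly to a point $w_\infty\in\mathcal M$, and*
$$\|w_\infty-z_0\|\le Kf(w_0)/p .$$

These methods therefore keep any solution that they come close to, however sharp it is. For $\xi=1$ we need two assumptions.

**Assumption 1.** The point $\bar z$ lies in a compact set $\mathcal K\subset\mathcal M$, and $S>S(\bar z)$ on the boundary of $\mathcal K$ relative to $\mathcal M$.

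This holds for every $\bar z$ if $S$ has compact sublevel sets on $\mathcal M$. The set $\mathcal K$ need not be small.

For $z\in\mathcal M$, the *kernel graph* joins samples $i$ and $j$ when $\langle\nabla r_i(z),\nabla r_j(z)\rangle\ne0$.

**Assumption 2.** At each $z\in\mathcal K$, either the kernel graph is connected or the vectors $\operatorname{grad}\log L_i(z)$ all coincide.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and run (1)–(2) with $\xi=1$. For every $\kappa>0$ there is $\bar\varepsilon>0$ with the following property. Let $0<\varepsilon\le\bar\varepsilon$ and $p\in(0,1)$, and let $w_0\notin\mathcal M$ be close enough to $\bar z$. With probability at least $1-p$:*

1. *(Convergence.) For all $k$, $z_k\in\mathcal K$ and $f(w_k)\le K_pf(w_0)(k+1)^{-a}$, where $a=\frac12\big(1-(1+3c)^{-1/2}\big)$.*
2. *(Edge of stability.) The initial step (2) is accepted outside a set of iterations of upper logarithmic density at most $K\lim_k\varepsilon_k$. For all large $k$,*
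$$\textstyle\sum_{j\le k}f(w_j)\ge k^{\,\beta/\log(1/\varepsilon_k)}\to\infty .$$
3. *(Flatness.) We have $S(z_k)\le S(z_l)+\kappa$ for all $l\le k$, and $\limsup_k\|\operatorname{grad}S(z_k)\|\le\kappa$.*
4. *(Exact selection.) With annealed overshoot, $S(z_k)$ converges, and every accumulation point of $(w_k)$ is a critical point of $S$ on $\mathcal M$.*

*The positive constants $K$, $K_p$ and $\beta$ do not depend on $\varepsilon$ or $w_0$.*

The mechanism is as follows. Let $\rho$ be the distance to $\mathcal M$. To first order, a step of size $2/L_i$ reflects the iterate in the surface $\{r_i=0\}$ and preserves $\rho$. When the kernel graph is connected, the only quadratic forms on the normal space that are invariant under all these reflections are multiples of $\rho^2$. The error is therefore isotropic on average. The second-order terms then move $z_k$ by $-\frac{\rho^2}{M}\operatorname{grad}S$ per step, on average.

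Thus $\sum_k\rho_k^2$ plays the role of time for a gradient flow of $S$. This time is finite when $\xi<1$. When $\xi=1$, the reference value decays no faster than $1/k$. The overshoot keeps lifting the loss toward it, and the time is infinite.

The next result allows a large overshoot and any starting point, but assumes convergence. It includes the PoNoS defaults $c_p=0.1$ and $c=\delta=0.5$.

**Theorem 3.** *Let $\xi=1$, and let $c_p<1/4$ be constant with $\delta^l\ne2c_p$ for all $l\in\mathbb N$. Use either recursion for $\tilde C_k$, with or without resetting. Consider the event that $w_k\notin\mathcal M$ for all $k$ and that $w_k$ converges to some $z\in\mathcal M$. Almost surely on this event, $\sum_kf(w_k)=\infty$, and no tangent vector $v$ at $z$ satisfies both*
$$
\langle v,\nabla L_i\rangle<0\ \ \forall i\qquad\text{and}\qquad
\langle v,\nabla^2r_i\nabla r_j-\nabla^2r_j\nabla r_i\rangle=0\ \ \forall i,j .
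$$

The second condition is automatic for commuting parameterizations [Li, Wang, Lee and Arora, 2022], such as diagonal linear networks. In that case the limit is Pareto-stationary for $(L_1,\dots,L_M)$.

## 5 Applications

### 5.1 Matrix Sensing

Let $A_1,\dots,A_M$ be linearly independent $d\times d$ matrices with $A_i^\top A_i=I$. They need not commute. Consider
$$
r_i(W)=\langle A_i,UV^\top\rangle-y_i,\qquad W=\begin{pmatrix}U\\V\end{pmatrix}\in\mathbb R^{2d\times m},\qquad m\ge2d .
$$
Here $L_i=\|W\|_F^2$ for every $i$. Theorem 2 gives critical points of this function, and the next result shows that the suboptimal ones are avoided.

**Theorem 4.** *For Lebesgue-almost every $y\in\mathbb R^M$, Assumptions 1 and 2 hold at every interpolator $\bar z$. Suppose that $\bar z$ has rank $2d$, and run the annealed method as in Theorem 2. With probability at least $1-p$, every accumulation point of $U_kV_k^\top$ solves*
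$$
\min\{\|X\|_*:\ \langle A_i,X\rangle=y_i\ \ \forall i\}.\tag{3}
$$

This yields a gap in generalization. Let $d$ be a power of two. The tensor products of the $2\times2$ identity and
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$,
$\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$,
$\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$
are the $d^2$ Pauli matrices, up to phases. Choose $M$ of them at random without replacement. Let $X^*\succeq0$ have rank $s$ and $\|X^*\|_F=1$, and put $y_i^*=\langle A_i,X^*\rangle$.

Gross [2011] proves the following for a universal constant $K$. If $M\ge Ksd\log^2d$, then with probability at least $1-1/d$, $X^*$ is the unique Hermitian matrix of least nuclear norm with these measurements.

In that case $X^*$ is also the unique solution of (3) for $y^*$. Indeed, the symmetric part of a solution $X$ is a solution, so it equals $X^*$. Then $\|X\|_*\le\operatorname{tr}X$, which forces $X$ to be symmetric. By compactness, the solutions of (3) tend to $X^*$ as $y\to y^*$.

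Now take generic labels $y$ near $y^*$, and let $X_0$ be their interpolator of least Frobenius norm. Start near the full-rank factorization $U=(I,0)$, $V=(X_0^\top,I)$. Theorems 1 and 4 give the following outcomes with probability at least $1-p$.

| Line search | Limit of $U_kV_k^\top$ | Squared error as $y\to y^*$ |
|---|---|---|
| monotone, or $\xi<1$ | arbitrarily close to $X_0$ | that of $X_0$, which is $1-M/d^2$ on average over the measurements |
| $\xi=1$ | solution set of (3) | $0$ |

When $sd\log^2d\ll M\ll d^2$, both methods reach zero training loss, but only the second learns $X^*$.

### 5.2 A Nonlinear Network

Let $r_i=\sum_{l=1}^m\sinh\langle\theta_l,a_i\rangle-y_i$, where the inputs $a_i$ form a basis of $\mathbb R^M$ and no two are orthogonal. The gradients are independent and the kernel graph is complete everywhere.

In the coordinates $s_{il}=\sinh\langle\theta_l,a_i\rangle$, the manifold is given by $\sum_ls_{il}=y_i$, and $L_i=\|a_i\|^2(m+\sum_ls_{il}^2)$. So $S$ has compact sublevel sets, and its only critical point is $s_{il}=y_i/m$. By Theorem 2, the annealed method merges all $m$ neurons into one with high probability, starting near any interpolator. Gatmiry et al. [2024] proved this kind of collapse for the limiting flow of label-noise SGD.

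## 6 Conclusion

The memory of a stochastic line search determines which solution it returns. With geometric forgetting, the method stays at the solution it first approaches. With the full average, it decreases an explicit sharpness measure, which in matrix sensing gives nuclear-norm recovery.

Our results concern single samples and squared losses. Theorem 2 needs a small initial loss and a small overshoot, and in general it gives critical points rather than minimizers. For the default $c_p=0.1$ we prove only the necessary condition of Theorem 3. A full description for that value, and for mini-batches, remains open.

## References

- S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on edge of stability in deep learning. ICML, 2022.
- M. Benaïm. Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, 1999.
- A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
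- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- F. Caporali, J. Altschuler, B. Hanin. A new algorithmic approach for finding flat minima: critically damped Polyak stepsizes. arXiv:2611.26475, 2026.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
- L. Ding, D. Drusvyatskiy, M. Fazel, Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. Information and Inference, 2024.
- M. Even, S. Pesme, S. Gunasekar, N. Flammarion. (S)GD over diagonal linear networks: implicit regularisation, large stepsizes and edge of stability. arXiv:2302.08982, 2023.
- D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. Annals of Probability, 1973.
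- L. Galli, H. Rauhut, M. Schmidt. Don't be so monotone: relaxing stochastic line search in over-parameterized models. arXiv:2306.12747, 2023.
- L. Galli, C. Fox, W. Bartolomaeus, M. Schmidt, H. Rauhut. Flatland: the adventures of gradient descent with large step sizes. ICML, 2026.
- K. Gatmiry, Z. Li, S. Reddi, S. Jegelka. Simplicity bias via global convergence of sharpness minimization. ICML, 2024.
- D. Gross. Recovering low-rank matrices from few coefficients in any basis. IEEE Transactions on Information Theory, 2011.
- S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
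- Z. Li, T. Wang, J. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS, 2022.
- C. Liu, L. Zhu, M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. Applied and Computational Harmonic Analysis, 2022.
- N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. AISTATS, 2021.
- L. MacDonald, R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.
- S. Pesme, L. Pillaud-Vivien, N. Flammarion. Implicit bias of SGD for diagonal linear networks: a provable benefit of stochasticity. NeurIPS, 2021.
- S. Steinerberger. Surrounding the solution of a linear system of equations from all sides. Quarterly of Applied Mathematics, 2021.
- S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, S. Lacoste-Julien. Painless stochastic gradient: interpolation, line-search, and convergence rates. NeurIPS, 2019.
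- H. Zhang, W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. SIAM Journal on Optimization, 2004.

# Appendix

## A The Algorithm

Iteration $k$ consists of four operations.

1. Sample $i_k$ and compute $F_k=f_{i_k}(w_k)$.
2. Update $\tilde C_k$ and $C_k$ by (1).
3. Start from (2) and multiply the step by $\delta$ until (1) holds.
4. Set $w_{k+1}=w_k-\eta_k\nabla f_{i_k}(w_k)$.

The resetting device of Galli et al. [2023] appears only in Theorem 3. It starts the search from $\delta^{\bar l_k}\eta_{k,0}$, where $\bar l_{k+1}=\max\{\bar l_k+l_k-1,0\}$ and $l_k$ is the number of backtracks.

We call $t_k=\eta_kL_{i_k}(w_k)$ the *multiplier*. We set $B_k=1$ if iteration $k$ backtracks, and $B_k=0$ otherwise. We also write $\Sigma_k=Q_k\tilde C_{k-1}$, so that $\Sigma_0=0$ and $\Sigma_{k+1}=\xi\Sigma_k+F_k$.

## B Proofs

Fix a compact set $\mathcal K\subset\mathcal M$. The nearest-point projection $\pi$ onto $\mathcal M$ is smooth near $\mathcal K$. For $w$ near $\mathcal K$, write $z=\pi(w)$, $x=w-z$ and $\rho=\|x\|$. Let $N_z$ be the normal space at $z$ and $P$ the projection onto the tangent space. Put
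$$
n_i=\frac{\nabla r_i(z)}{\|\nabla r_i(z)\|},\qquad H_i=\frac{\nabla^2r_i(z)}{\|\nabla r_i(z)\|},\qquad \sigma_i=\langle n_i,x\rangle .
$$
The $n_i$ form a basis of $N_z$, and $\operatorname{grad}\log L_i=2PH_in_i$. Along the iterates, $\sigma_k$ stands for $\sigma_{i_k}$ at $w_k$, and $\mathbb E_k$ is the expectation given $i_0,\dots,i_{k-1}$.

Constants $K$ and $O(\cdot)$ may depend on the residuals, $\mathcal K$, $c$, $\delta$ and a bound on the multipliers. They do not depend on $k$, $w_0$ or small $\varepsilon$. For a small $\rho_*>0$, let $T$ be the first $k$ with $z_k\notin\mathcal K$ or $\rho_k>\rho_*$.

We use two standard facts.

- **Ville's inequality.** A nonnegative supermartingale starting at $Y_0$ ever exceeds $Y_0/p$ with probability at most $p$.
- **Lévy's theorem** [Freedman, 1973]. Let $X_k\ge0$ be uniformly bounded and determined by $i_0,\dots,i_k$. Then $\sum_{k\le N}X_k\big/\sum_{k\le N}\mathbb E_kX_k\to1$ almost surely on the event that the denominator diverges.

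**Lemma 1.** *Let $z\in\mathcal K$ and $\rho\le\rho_*$. Let $w'=w-\eta\nabla f_i(w)$ with $t=\eta L_i(w)$ bounded. There are $\lambda,\mu>0$ such that*
$$
x'=x-t\sigma_in_i+O(\rho^2),\qquad \rho'^2=\rho^2-t(2-t)\sigma_i^2+O(\rho^3),\tag{4}
$$
$$
z'=z-t\sigma_iPH_ix+O(\rho^3),\tag{5}
$$
$$
f_i(w)=\tfrac12L_i(z)\sigma_i^2+O(\rho^3),\qquad \tfrac1M\textstyle\sum_i\sigma_i^2\ge\lambda\rho^2,\qquad \mu\rho^2\le f(w)\le K\rho^2,\tag{6}
$$
$$
f_i(w')+c\eta\|\nabla f_i(w)\|^2=f_i(w)\big[(1-t)^2+2ct+O(t^2\rho)\big].\tag{7}
$$

*Proof.* Taylor's formula gives $r_i(w)=\|\nabla r_i(z)\|\sigma_i+O(\rho^2)$. Together with linear independence and compactness, this proves (6). It also gives
$$
w'-z=x-\big(t\sigma_i+O(\rho^2)\big)\big(n_i+H_ix+O(\rho^2)\big).
$$
For small $v$ we have $\pi(z+v-Pv)=z$ and $D\pi(z+v)=P+O(\|v\|)$. Hence $\pi(z+v)=z+Pv+O(\|v\|\|Pv\|)$. Taking $v=w'-z$ proves (5), and (4) follows. Finally, $r_i(w')=r_i(w)(1-t+O(t^2\rho))$ and $\eta\|\nabla f_i(w)\|^2=2tf_i(w)$, which gives (7). ∎

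By (7), every multiplier $t\le1-c$ passes the test when $\rho_*$ is small. The next lemma shows that each iteration either sees a loss well below the average or moves closer to $\mathcal M$. Let $\alpha=(1+3c)^{-1/2}$, so that $2a=1-\alpha$.

**Lemma 2.** *Run (1)–(2) with $\varepsilon$ and $\rho_*$ small. There are $\nu_0,\nu,\nu'>0$, independent of $\xi$, such that the following hold for $k<T$.*

*If $B_k=1$, then $t_k(2-t_k)\ge\nu_0$ and $KF_k>\tilde C_k$. If $B_k=0$, then $F_k\le\alpha^2\tilde C_{k-1}$. Moreover,*
$$
\rho_{k+1}^2\le(1+K\varepsilon_k+K\rho_k)\rho_k^2-\nu B_kF_k,\qquad B_kF_k\ge F_k-\alpha^2\tilde C_{k-1}.\tag{8}
$$
*The quantity $Y_k=\rho_k^2+\nu\alpha\Sigma_k$ satisfies*
$$
\mathbb E_kY_{k+1}\le(1-\nu')\rho_k^2+(\xi+\alpha/Q_k)\,\nu\alpha\Sigma_k,\tag{9}
$$
*where the last term is zero for $k=0$.*

*Proof.* Take $\varepsilon\le1-\delta$. If $B_k=1$, then $\delta(1-c)\le t_k\le1+\delta$, which bounds $t_k(2-t_k)$ from below. The failed test and (7) give $KF_k>\tilde C_k$.

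If $B_k=0$ and $F_k>0$, then (7) gives $(1+3c)F_k\le C_k$. So $C_k=\tilde C_k>F_k$. Since $\tilde C_k$ is a convex combination of $\tilde C_{k-1}$ and $F_k$, we get $(1+3c)F_k\le\tilde C_{k-1}$.

These facts, (4) and (6) prove (8). We take $\nu$ small enough that $\nu F_k\le\rho_k^2$. By (8),
$$
Y_{k+1}\le(1+K\varepsilon+K\rho_*)\rho_k^2-\nu(1-\alpha)F_k+\nu\alpha^2\tilde C_{k-1}+\nu\alpha\xi\Sigma_k .
$$
Since $\mathbb E_kF_k\ge\mu\rho_k^2$, this gives (9) with $\nu'=\nu(1-\alpha)\mu/2$. ∎

### B.1 Short Memory

*Proof of Theorem 1.* Let $\mathcal K$ be a compact neighborhood of $\bar z$ in $\mathcal M$.

In case (a), if $F_k>0$, then (7) shows that $t_k$ lies between a positive constant and $2-c$. If $F_k=0$, then $\sigma_k=O(\rho_k^2)$. By (4) and (6), $\mathbb E_k\rho_{k+1}^2$ is at most a fixed fraction of $\rho_k^2$.

In case (b), the factor $\xi+\alpha/Q_k$ in (9) tends to $\xi+\alpha(1-\xi)<1$.

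In both cases, $\mathbb E[\rho_k^2\mathbf 1_{k\le T}]\le K\theta^{2k}\rho_0^2$ for some $\theta<1$. Here the constants may depend on $\xi$ or on the interval of initial steps. By Markov's inequality, with probability at least $1-p$,
$$
\textstyle\sum_{k\le T}\theta^{-k}\rho_k^2\le K\rho_0^2/p .
$$
On this event, (5) gives $\|z_k-z_0\|\le K\rho_0^2/p$ for all $k\le T$. If $w_0$ is close enough to $\bar z$, these two bounds force $T=\infty$. Linear convergence and the stated bound follow from (5) and (6). ∎

### B.2 Long Memory: The Loss Vanishes but Is Not Summable

From now on $\xi=1$, so $Q_k=k$.

**Lemma 3.** *Let $\varepsilon$ and $\rho_*$ be small. For every $p$ there is $\Lambda$ such that, with probability at least $1-p/2$,*
$$
\rho_k^2\le e_k:=\Lambda\rho_0^2(k+1)^{-a}\qquad\text{for all }k\le T .
$$

*Proof.* By (9), $Y_k\mathbf 1_{k\le T}/\prod_{1\le j<k}(1+\alpha/j)$ is a supermartingale. The product is at most $3k^\alpha$ for $k\ge1$. By Ville's inequality, with probability at least $1-p/4$,
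$$
\tilde C_{k-1}\le K\rho_0^2(k+1)^{-2a}/p\qquad\text{for all }k\le T .
$$
Let $T'$ be the minimum of $T$ and the first $k$ that violates this bound. By (8),
$$
\rho_{k+1}^2\le(\rho_k^2-\nu F_k)+K(\varepsilon+\rho_*)\rho_k^2+\nu\tilde C_{k-1}.
$$
Put $m=2/a$. Since $0\le\rho_k^2-\nu F_k\le\rho_k^2$, we have $\mathbb E_k(\rho_k^2-\nu F_k)^m\le(1-\nu\mu)\rho_k^{2m}$.

Let $g_k$ be the $L^m$ norm of $\rho_k^2\mathbf 1_{k\le T'}$. For small $\varepsilon$ and $\rho_*$, Minkowski's inequality gives
$$
g_{k+1}\le\theta g_k+K\rho_0^2(k+1)^{-2a}/p\qquad\text{with }\theta<1 .
$$
Hence $g_k\le K\rho_0^2(k+1)^{-2a}/p$, and
$$
\mathbb P(k\le T',\ \rho_k^2>e_k)\le\big(K/(p\Lambda)\big)^m(k+1)^{-2}.
$$
For large $\Lambda$, these probabilities sum to at most $p/4$. ∎

Let $T_0$ be the first $k$ with $z_k\notin\mathcal K$ or $\rho_k^2>e_k$. We take $\rho_0$ so small that $T_0\le T$. Put $\tau_N=\sum_{k\le N}\rho_k^2$.

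**Lemma 4.** *Let $\varepsilon$ be small, and let $\rho_0>0$ be small in terms of $\varepsilon$ and $p$. Almost surely on $\{T_0=\infty\}$,*
$$
\frac{\log N}{K\log(1/\varepsilon_N)}-O(1)\ \le\ \sum_{k=1}^N\frac{B_k}{k\varepsilon_k}\ \le\ K\log\tau_N+O(1),\tag{10}
$$
*where the $O(1)$ terms may depend on the sample path. In particular, $\tau_N\to\infty$.*

*Proof.* Every multiplier has the form $(2+\varepsilon_k)\delta^l$ with $l$ in a fixed finite set. If $2\delta^l=1$, it equals $1+\varepsilon_k/2$. Otherwise it stays away from $1$ when $\varepsilon$ is small. So $|t_k-1|\ge\varepsilon_k/2$ in all cases.

Because $e_k$ decays polynomially, we can choose $\rho_0$ so that $K\rho_k\le\varepsilon_k/4$ for all $k<T_0$. Then (4) gives $\rho_{k+1}\ge\varepsilon_k\rho_k/4>0$.

Put $u_k=\sigma_k/\rho_k$ and $\ell_k=3\log(4/\varepsilon_k)$. Using (4) when $B_k=0$ and the last bound when $B_k=1$, we get
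$$
\log\rho_{k+1}^2-\log\rho_k^2\ge\varepsilon_ku_k^2-K\rho_k-\ell_kB_k .
$$
Multiply by the eventually decreasing weights $1/(k\varepsilon_k\ell_k)$ and sum over $k\le N$. Three facts control the result.

- The left side is bounded above, by summation by parts and $\log\rho_k^2\le0$.
- The sum $\sum_k\rho_k/(k\varepsilon_k\ell_k)$ is finite.
- We have $\mathbb E_ku_k^2\ge\lambda$. The martingale $\sum_k(u_k^2-\mathbb E_ku_k^2)/(k\ell_k)$, stopped at $T_0$, is bounded in $L^2$ and so converges.

Therefore $\sum_{k\le N}B_k/(k\varepsilon_k)\ge\lambda\sum_{k\le N}1/(k\ell_k)-O(1)$, which gives the first inequality in (10). In particular, backtracks occur, so $\Sigma_k>0$ for large $k$.

For the second inequality, Lemma 2 gives
$$
\frac{B_k\Sigma_{k+1}}{Kk}\le\rho_k^2-\rho_{k+1}^2+K\varepsilon_k\rho_k^2 .
$$
Divide by $\varepsilon_k\Sigma_{k+1}$ and sum by parts. The sequence $\Sigma_k$ is nondecreasing, and $1/\varepsilon_k-1/\varepsilon_{k-1}\le1$ for large $k$. Hence, for a large $k_0$,
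$$
\sum_{k\le N}\frac{B_k}{k\varepsilon_k}\le K\sum_{k_0\le k\le N}\frac{\rho_k^2}{\Sigma_{k+1}}+O(1).
$$
The left side diverges, so $\tau_N\to\infty$. By Lévy's theorem and (6), $\Sigma_{k+1}\ge\mu\tau_k/2$ for large $k$. Finally, $\rho_k^2/\tau_k\le\log\tau_k-\log\tau_{k-1}$. ∎

### B.3 Averaging over Random Reflections

The next lemma says that $x_kx_k^\top$ may be replaced by its isotropic average. The auxiliary variable $v$ is needed only for Theorem 4.

**Lemma 5.** *Let $\mathcal V$ be a compact subset of a Euclidean space. Let $b_i:\mathcal K\times\mathcal V\to\mathbb R^n$ and $h:\mathcal K\times\mathcal V\to\mathbb R$ be continuous. Suppose that at every $(z,v)$,*
$$
\textstyle\sum_{i\in I}\langle b_i,n_i\rangle=|I|\,h\quad\text{for each connected component }I\text{ of the kernel graph.}\tag{11}
$$
*For every $\omega>0$ there is $K_\omega$ with the following property. Suppose $\varepsilon_l,e_l\le1/K_\omega$. For $j\ge l$, let $v_j\in\mathcal V$ be determined by $i_0,\dots,i_{j-1}$ and satisfy $\|v_{j+1}-v_j\|\le K\rho_j$. Then, with probability at least $1-\exp(-1/(K_\omega e_l))$, for all $k$ with $l\le k\le T_0$,*
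$$
\sum_{j=l}^{k-1}t_j\sigma_j\langle b_{i_j}(z_j,v_j),x_j\rangle\ \ge\ \sum_{j=l}^{k-1}\rho_j^2\Big(\frac{2h(z_j,v_j)}M-\omega\Big)-\omega .
$$

*Proof.* **Step 1: a corrector at one point.** Fix $(z,v)$ and let $R_i=I-2n_in_i^\top$. On quadratic forms on $N_z$, define $\mathcal Pq=\frac1M\sum_iq\circ R_i$. This operator is an average of self-adjoint isometries for the Frobenius inner product.

If $\mathcal Pq=q$, strict convexity of the norm gives $q\circ R_i=q$ for all $i$. Each $n_i$ is then an eigenvector of the matrix of $q$, and adjacent samples have the same eigenvalue. The spaces $N_I=\operatorname{span}\{n_i:i\in I\}$ are mutually orthogonal and have dimension $|I|$. So the matrix of $q$ is a combination of the projections onto these spaces.

By self-adjointness, the range of $\mathcal P-\mathrm{Id}$ contains every form with zero trace on each $N_I$. By (11), one such form is
$$
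D(x)=\frac2M\sum_i\langle n_i,x\rangle\langle b_i,x\rangle-\frac{2h}M\|x\|^2 .
$$
Hence $D=\mathcal Pq-q$ on $N_z$ for some $q$.

**Step 2: a global corrector.** Extend $q$ to a quadratic form on $\mathbb R^n$. By continuity, the same $q$ satisfies
$$
|D(x)-\mathcal Pq(x)+q(x)|\le\tfrac\omega4\|x\|^2\qquad(x\in N_z)
$$
at all nearby pairs $(z,v)$. This condition is convex in $q$. A finite smooth partition of unity therefore gives a bounded Lipschitz family $q_{z,v}$ that satisfies it on all of $\mathcal K\times\mathcal V$.

Write $q_j=q_{z_j,v_j}$ and define
$$
\Xi_j=2\sigma_j\langle b_{i_j},x_j\rangle-q_j(R_{i_j}x_j)+q_j(x_j).
$$
Then $\mathbb E_j\Xi_j\ge\rho_j^2(2h/M-\omega/4)$. Also $|\Xi_j-\mathbb E_j\Xi_j|\le K'\rho_j^2$, where $K'$ depends on $\omega$.

**Step 3: backtracks.** Let $U_j=q_j(x_j)+\Gamma\rho_j^2$. By (4), $x_{j+1}=R_{i_j}x_j-(t_j-2)\sigma_jn_{i_j}+O(\rho_j^2)$. After enlarging $K'$, this gives
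$$
\begin{aligned}
t_j\sigma_j\langle b_{i_j},x_j\rangle-(U_{j+1}-U_j)\ge{}&\Xi_j-K'|t_j-2||\sigma_j|\rho_j+\Gamma t_j(2-t_j)\sigma_j^2\\&-K'(1+\Gamma)\rho_j^3 .
\end{aligned}
$$
If $B_j=1$, the two middle terms sum to at least
$$
-2K'|\sigma_j|\rho_j+\Gamma\nu_0\sigma_j^2\ge-\frac{K'^2}{\Gamma\nu_0}\rho_j^2 .
$$
We fix $\Gamma=4K'^2/(\nu_0\omega)$. If $B_j=0$, they sum to at least $-(K'+3\Gamma)\varepsilon_l\rho_j^2$.

So, for small $\varepsilon_l$ and $e_l$, the right side is at least $\Xi_j-\frac\omega2\rho_j^2$. For small $e_l$ we also have $|U_j|\le\omega/4$ for $l\le j\le T_0$.

**Step 4: fluctuations.** Let $\vartheta=\omega/(2K'^2e_l)$. By Hoeffding's lemma and $\rho_j^2\le e_l$,
$$
\exp\Big(\vartheta\sum_{j=l}^{k-1}\big(\mathbb E_j\Xi_j-\Xi_j-\tfrac\omega4\rho_j^2\big)\Big),
$$
stopped at $T_0$, is a supermartingale. By Ville's inequality, the sum never exceeds $\omega/2$, except with probability $e^{-\vartheta\omega/2}$. Summing the inequality of Step 3 completes the proof. ∎

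### B.4 Selection of Flat Solutions

*Proof of Theorem 2.* Write $G=\operatorname{grad}S$. By (5),
$$
S(z_{j+1})-S(z_j)=-t_j\sigma_j\langle H_{i_j}G(z_j),x_j\rangle+O(\rho_j^3).
$$
Take $b_i=H_iG$. Then $\langle b_i,n_i\rangle=\frac12\langle G,\operatorname{grad}\log L_i\rangle$, so Assumption 2 gives (11) with $h=\frac12\|G\|^2$. On the event of Lemma 5, and for small $e_l$,
$$
S(z_k)\le S(z_l)+\omega-\sum_{j=l}^{k-1}\rho_j^2\Big(\frac{\|G(z_j)\|^2}M-2\omega\Big)\qquad(l\le k\le T_0).\tag{12}
$$

**Choice of $\omega$.** Fix $\kappa$. By (5) and uniform continuity of $G$, there is $s>0$ with the following property. If $\|G(z_l)\|>\kappa$, then $\|G(z_j)\|\ge\kappa/2$ as long as $\rho_l^2+\dots+\rho_{j-1}^2\le s$. Put $\Delta=\min\{\kappa,s\kappa^2/(8M)\}$.

By Sard's theorem, the values of $S$ at its critical points in $\mathcal K$ form a compact null set. We can therefore choose finitely many closed intervals of positive length, called *bands*, with two properties:

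- They contain none of these critical values.
- Every open subinterval of $[\min_{\mathcal K}S,\max_{\mathcal K}S]$ of length $\Delta$ contains a band.

There is $g>0$ such that $\|G(z)\|\ge g$ whenever $z\in\mathcal K$ and $S(z)$ lies in a band. Choose $\omega=\omega(\kappa)$ so that every band is longer than $2\omega$, and
$$
2\omega\le g^2/M,\qquad(1+2s)\omega\le s\kappa^2/(8M).
$$

**Two pathwise consequences.** Suppose that (12) holds for all $l\ge l_0$, and that each step after $l_0$ changes $S(z_j)$ by at most $\omega$.

First, no band $[u,u']$ is crossed upward after $l_0$. Otherwise there would be $l<k$ with $S(z_l)\le u+\omega$, $S(z_k)>u'$, and $S(z_j)\in[u,u']$ for $l\le j<k$. Then (12) would give $S(z_k)\le u+2\omega<u'$, a contradiction. It follows that
$$
S(z_k)\le S(z_l)+\kappa\qquad(l_0\le l\le k<T_0).\tag{13}
$$

Second, suppose also that $T_0=\infty$ and $\tau_N\to\infty$. If $\|G(z_l)\|>\kappa$, apply (12) up to the first $k$ with $\rho_l^2+\dots+\rho_{k-1}^2\ge s$. It shows that $S$ falls by at least $\Delta$, so some band is crossed downward. Without upward crossings, each band is crossed downward at most once. Therefore
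$$
\|G(z_l)\|\le\kappa\quad\text{for all large }l.\tag{14}
$$

**Conclusion.** We may decrease $\kappa$ so that $S>S(\bar z)+2\kappa$ on the relative boundary of $\mathcal K$. Choose $\bar\varepsilon$ so that Lemmas 2–5 apply, the last with $\omega(\kappa)$ and $l=0$. Then take $w_0$ so close to $\bar z$ that all the smallness conditions hold, $S(z_0)\le S(\bar z)+\kappa$, and
$$
\textstyle\sum_{l\ge0}\exp(-1/(K_\omega e_l))\le p/2 .
$$
With probability at least $1-p$, both the conclusion of Lemma 3 and (12) for all $l\ge0$ hold. We work on this event.

By (13), for $k<T_0$ the point $z_k$ lies in the compact set $\{z\in\mathcal K:S(z)\le S(\bar z)+2\kappa\}$. This set has positive distance from $\mathcal M\setminus\mathcal K$. For small $e_0$, (5) then gives $z_{k+1}\in\mathcal K$. Together with Lemma 3, this shows that $T_0=\infty$.

Statement 1 now follows from (6). Statement 3 follows from (13), (14) and Lemma 4.

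The lower bound on the accumulated loss follows from (10) and (6). Since $\tau_N\le N+1$, (10) also gives, for every fixed $l\ge1$,
$$
\textstyle\sum_{l\le k\le N}B_k/k\le K\varepsilon_l\log N+O(1).
$$
Dividing by $\log N$ and letting first $N$ and then $l$ tend to infinity proves statement 2.

Finally, let the overshoot be annealed, and take any $\kappa'\in\{1,\frac12,\frac13,\dots\}$. Lemma 5 applies with $\omega(\kappa')$ for all large $l$, and its failure probabilities are summable. By the Borel–Cantelli lemma, (13) and (14) hold with $\kappa'$ for some finite $l_0$, almost surely on our event. Hence $S(z_k)$ converges and $G(z_k)\to0$. Since $\rho_k\to0$, statement 4 follows. ∎

### B.5 Large Overshoot

*Proof of Theorem 3.* Let $t=1/(2c_p)>2$ and $u_k=\sigma_k/\rho_k$. Set $\sigma_k=u_k=0$ whenever they are undefined or $\rho_k>1$. Almost surely, $\sum_k(u_k^2-\mathbb E_ku_k^2)/k$ converges and Lévy's theorem holds for $\sigma_k^2$.

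Fix such a path in the event of the theorem. Lemma 1 applies for large $k$. In this proof, constants may depend on the path.

The iterates move, so some $F_j$ is positive. Both recursions give $C_k\ge\frac1{k+1}\sum_{j\le k}F_j$, hence $C_k\ge1/(Kk)$ for large $k$. By (7), $B_k\le Kk\rho_k^2$.

Multipliers below $1-c$ are always accepted. Thus, even with resetting, $t_k$ eventually lies in a finite set of positive numbers different from $1$. Moreover, $t_k\ne t$ requires a backtrack at one of the iterations $k-l^*,\dots,k$, for a fixed $l^*$. By (4),
$$
\log\rho_{k+1}^2-\log\rho_k^2\ge u_k^2/K-K\rho_k-K\textstyle\sum_{j=k-l^*}^kB_j .
$$
Divide by $k$ and sum as in Lemma 4. Since $\rho_k\to0$, we obtain $\sum_{k\le N}\rho_k^2\ge(\log N)/K$ for large $N$. Hence $\sum_kf(w_k)=\infty$.

Suppose that $v$ satisfies both conditions at the limit $z$. The matrix $\langle v,H_in_j\rangle$ at $z$ is then symmetric with negative diagonal. Choose a symmetric bilinear form $\mathsf B$ on $\mathbb R^n$ with $\mathsf B(n_i,n_j)=\langle v,H_in_j\rangle$ at $z$, and put
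$$
\Phi_k=\langle v,z_k\rangle-\tfrac12\mathsf B(x_k,x_k).
$$
In the expansion of $\Phi_{k+1}-\Phi_k$ by (4) and (5), the terms linear in $t_k\sigma_k$ cancel up to $o(\rho_k^2)$. Therefore
$$
\Phi_{k+1}-\Phi_k=-\tfrac12t_k^2\sigma_k^2\,\mathsf B(n_{i_k},n_{i_k})+o(\rho_k^2)\ge\sigma_k^2/K-o(\rho_k^2).
$$
By Lévy's theorem and (6), $\Phi_k\to\infty$. This contradicts the convergence of $w_k$. ∎

### B.6 Minimum Nuclear Norm

*Proof of Theorem 4.* Let $\mathsf A_i=\left(\begin{smallmatrix}0&A_i\\A_i^\top&0\end{smallmatrix}\right)$ and $\phi_i(W)=\frac12\langle W,\mathsf A_iW\rangle$. Then $r_i=\phi_i-y_i$, $\nabla r_i=\mathsf A_iW$ and $\mathsf A_i^2=I$. In particular, $S=\log\|W\|^2$, and $H_i$ is left multiplication by $\mathsf A_i/\|z\|$.

**Step 1: generic labels.** By Sard's theorem, almost every $y$ is a regular value of $\phi$. For such $y$, all interpolators lie in $\mathcal M$ and $S$ has compact sublevel sets on $\mathcal M$. Since all $L_i$ are equal, Assumptions 1 and 2 hold.

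For $z\in\mathcal M$ and a matrix $D$, let $\mathsf N_z(D)$ be the unique element of $\operatorname{span}\{\mathsf A_i\}$ such that $\mathsf N_z(D)z$ is the normal component of $D$. Put $Z(z)=I-\mathsf N_z(z)$. The point $z$ is critical for $S$ exactly when $Z(z)z=0$.

We claim that for almost every $y$, $Z$ takes finitely many values on the critical set. Consider the algebraic set
$$
\textstyle\{(W,\gamma):W=\sum_i\gamma_i\mathsf A_iW\}.
$$
It is a finite union of smooth semialgebraic manifolds, and every semialgebraic set has finitely many connected components [Bochnak et al., 1998]. On each of these manifolds, $d(\frac12\|W\|^2)=\sum_i\gamma_i\,d\phi_i$. Taking the exterior derivative gives $\sum_id\gamma_i\wedge d\phi_i=0$.

Almost every $y$ is a regular value of $\phi$ on each manifold. If $u$ is tangent to the fiber over $y$, then $\sum_id\gamma_i(u)\,d\phi_i=0$, so $d\gamma(u)=0$. Thus $\gamma$ is constant on each component of each fiber. This proves the claim.

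We now work on the event constructed in the proof of Theorem 2. The accumulation set of $(z_k)$ is connected, because $z_{k+1}-z_k\to0$, and it consists of critical points. Hence $Z(z_k)$ converges to an element $Z_*$ of a fixed finite set. We will show that $Z_*\succeq0$.

**Step 2: a multiplicative form of (5).** Consider one step with sample $i$. Put $\mathsf X=\mathsf N_z(x)$ and $\mathsf X'=\mathsf N_{z'}(x')$. Then
$$
W=(I+\mathsf X)z,\qquad W'=(I+\mathsf X')z'=(I-sH_i)W,\qquad s=t\sigma_i+O(\rho^2).
$$
By (4), $\mathsf X'=\mathsf X-sH_i+\mathsf Y$, where $\mathsf Y\in\operatorname{span}\{\mathsf A_j\}$ and $\mathsf Y=O(\rho^2)$. Therefore $z'=(I+E)z$, with
$$
E=(I+\mathsf X')^{-1}(I-sH_i)(I+\mathsf X)-I=-\mathsf Y-sH_i\mathsf X+O(\rho^3).
$$
By (5), $\mathsf N_z(Ez)=O(\rho^3)$. This gives $\mathsf Y=-s\,\mathsf N_z(H_ix)+O(\rho^3)$, and so
$$
E=-t\sigma_i\big[H_i\mathsf N_z(x)-\mathsf N_z(H_ix)\big]+O(\rho^3).\tag{15}
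$$
The bracket is linear in $x$. At $x=n_i$ it equals $Z(z)/\|z\|^2$, for every $i$.

Since $E$ is small, $I+E$ is invertible. The matrix $z_0$ has rank $2d$, so every $z_k$ has rank $2d$.

**Step 3: negative eigenvalues are impossible.** Fix a candidate $Z_*$ with a negative eigenvalue. For a time $l_0$, let $v_{l_0}$ be a unit eigenvector for its smallest eigenvalue, and set $v_{k+1}=(I+E_k)v_k$.

Since $z_{l_0}$ has full row rank, $v_{l_0}=z_{l_0}u$ for some vector $u$. Then $v_k=z_ku$ for all $k\ge l_0$. In particular, $(v_k)$ is bounded.

Write $\hat v=v/\|v\|$, and let $\psi$ be either of the functions
$$
\psi_1(v)=\langle\hat v,Z_*\hat v\rangle,\qquad\psi_2(v)=-\log\|v\| .
$$
Then $\psi(v_{k+1})-\psi(v_k)=\langle\nabla\psi(\hat v_k),E_k\hat v_k\rangle+O(\rho_k^4)$. By (15), Lemma 5 applies with the auxiliary variable $\hat v_k$ and with
$$
h(z,\hat v)=\langle\nabla\psi(\hat v),Z(z)\hat v\rangle/\|z\|^2 .
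$$
Its failure probabilities are summable over all pairs $l\ge l_0$. So, almost surely, for each rational $\omega>0$ and all large $l_0$,
$$
\psi(v_k)\le\psi(v_l)+\omega-\sum_{j=l}^{k-1}\rho_j^2\Big(\frac{2h(z_j,\hat v_j)}M-2\omega\Big)\qquad(l_0\le l\le k).\tag{16}
$$

Suppose that $Z(z_k)\to Z_*$. Choose $u_1<u_2<0$ above the smallest eigenvalue of $Z_*$, such that $[u_1,u_2]$ contains no eigenvalue. For $\psi_1$ we have
$$
\|z_j\|^2h=2\|(Z_*-\psi_1(v_j)I)\hat v_j\|^2+o(1).
$$
For large $j$, this is bounded below by a positive constant when $\psi_1(v_j)\in[u_1,u_2]$. Take $\omega$ small and $l_0$ large. As in Section B.4, (16) rules out an upward crossing of this interval. Hence $\psi_1(v_k)\le u_2$ for all $k\ge l_0$.

For $\psi_2$ we then have $\|z_j\|^2h=-\psi_1(v_j)+o(1)\ge|u_2|/2$. Since $\tau_N\to\infty$, (16) gives $\|v_k\|\to\infty$, a contradiction. There are finitely many candidates, so $Z_*\succeq0$ almost surely on our event.

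**Step 4: optimality.** Write $Z_*=I-\sum_i\gamma_i\mathsf A_i$. Every interpolator $W$ satisfies
$$
\|W\|^2-2\langle\gamma,y\rangle=\langle W,Z_*W\rangle\ge0 .
$$
Equality holds at each accumulation point $z$, because $Z_*z=0$. So $z$ minimizes $\|U\|_F^2+\|V\|_F^2$ among interpolators. Finally, $\|X\|_*$ is the minimum of $\frac12(\|U\|_F^2+\|V\|_F^2)$ over factorizations $X=UV^\top$ of width $m\ge d$. Hence the product $UV^\top$ at $z$ solves (3). ∎
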